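\documentclass[11pt,a4paper]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{prob}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Inf}{\mathrm{Inf}}

\title{Short Proofs of the Chang--Chen Correlation Inequalities for Submodular and Supermodular Functions on the Hypercube}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chang and Chen~\cite{CC} showed that, under the uniform measure on $\{0,1\}^n$,
\[
\E[fg]-\E[f]\E[g]\ge\frac14\sum_{i=1}^n\Inf_i[f]\Inf_i[g]
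\]
whenever the increasing Boolean functions $f,g$ are both submodular or both supermodular. More generally, for two submodular or two supermodular real-valued functions, they bounded the covariance from below by the inner product of the Level-1 Fourier coefficients. We prove each of these theorems, at full strength, in a few lines. A known description of the functions involved reduces the Boolean inequality to $2^k\ge1+k$. The real-valued inequality follows from Plancherel's identity once the Fourier sets are sorted by their two smallest elements. Neither proof uses induction on the dimension, a semigroup, or an earlier correlation inequality.

\medskip
\noindent\textbf{Keywords:} Correlation inequalities, Influences, Submodularity, Plancherel's identity

\medskip
\noindent\textbf{Mathematics Subject Classification:} 06E30; 60C05; 60E15
\end{abstract}

\section{Introduction}

In this note $x$ is a uniformly random point of $\{0,1\}^n$, and $\Cov(f,g)$ stands for $\E[fg]-\E[f]\E[g]$. Under the coordinatewise order the cube is a lattice, whose meet $x\wedge y$ and join $x\vee y$ are the coordinatewise minimum and maximum.

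\begin{defn}
We call $f:\{0,1\}^n\to\R$ \emph{increasing} when $f(x)\le f(y)$ for all $x\le y$, and \emph{Boolean} when its values lie in $\{0,1\}$. Its $i$-th \emph{$L^1$-influence} is
\[
\Inf^{(1)}_i[f]:=\E\,|f(x)-f(x\oplus e_i)|,
\]
where $x\oplus e_i$ differs from $x$ in coordinate $i$ only. For Boolean $f$ this is the usual \emph{influence} $\Inf_i[f]=\mathbb{P}[f(x)\ne f(x\oplus e_i)]$.
\end{defn}

Increasing Boolean functions have nonnegative covariance, by the theorem of Harris and Kleitman~\cite{Harris,Kleitman}. Talagrand~\cite{Talagrand} improved this to $\Cov(f,g)\ge cW/\log(e/W)$, where $W=\sum_i\Inf_i[f]\Inf_i[g]$ and $c>0$ is absolute. The logarithm cannot be dropped in general, which leads to the following question.

\begin{prob}[Kalai--Keller--Mossel~{\cite[Problem 6.1]{KKM}}]
Which further hypotheses on increasing Boolean functions $f,g$ guarantee that $\Cov(f,g)\ge c\sum_i\Inf_i[f]\Inf_i[g]$ with an absolute constant $c>0$?
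\end{prob}

Chang and Chen gave an answer in terms of the lattice structure.

\begin{defn}[Submodularity/supermodularity]
We call $f:\{0,1\}^n\to\R$ \emph{supermodular} when every two points $x,y$ satisfy
\begin{equation}\label{eq:super}
f(x\wedge y)+f(x\vee y)\ge f(x)+f(y),
\end{equation}
and \emph{submodular} when $-f$ is supermodular.
\end{defn}

\begin{theorem}[Chang--Chen~{\cite[Theorem 1.4]{CC}}]\label{thm:boolean}
Any two increasing functions $f,g:\{0,1\}^n\to\{0,1\}$ that are both supermodular or both submodular satisfy
\begin{equation}\label{eq:boolean}
\Cov(f,g)\ge\frac14\sum_{i=1}^n\Inf_i[f]\Inf_i[g].
\end{equation}
\end{theorem}

The pair $f=g=x_1$ shows that $1/4$ cannot be increased. The general form of the theorem assumes neither Boolean values nor monotonicity. It is stated in terms of the coefficients $\hat f(S):=\E[f\chi_S]$, where $\chi_S(x):=(-1)^{\sum_{i\in S}x_i}$.

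\begin{theorem}[Chang--Chen~{\cite[Theorem 1.5]{CC}}]\label{thm:real}
Any two functions $f,g:\{0,1\}^n\to\R$ that are both supermodular or both submodular satisfy
\begin{equation}\label{eq:real}
\Cov(f,g)\ge\sum_{i=1}^n\hat f(\{i\})\hat g(\{i\}).
\end{equation}
\end{theorem}

\begin{cor}[Chang--Chen~{\cite[Corollary 1.6]{CC}}]\label{cor:L1}
If the functions in Theorem~\ref{thm:real} are also increasing, then
\[
\Cov(f,g)\ge\frac14\sum_{i=1}^n\Inf^{(1)}_i[f]\Inf^{(1)}_i[g].
\]
\end{cor}

Our contribution is a simpler proof of these three statements. The gap in~\eqref{eq:real} is $\sum_{|S|\ge2}\hat f(S)\hat g(S)$. We collect the sets $S$ whose two smallest elements are $i<j$. Their total contribution is the inner product of two functions, which are both nonnegative or both nonpositive by the definition of supermodularity or submodularity. This proves Theorem~\ref{thm:real}, hence Corollary~\ref{cor:L1}, whose Boolean case is Theorem~\ref{thm:boolean}. We also prove Theorem~\ref{thm:boolean} without Fourier analysis, by computing both of its sides exactly.

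\subsection{Related Work}

Chang and Chen~\cite{CC} give two arguments. The first, for Theorem~\ref{thm:boolean}, is an induction on $n$: it splits the covariance over two half-cubes, checks that the restrictions inherit the hypotheses, and compares their influences. The second, for Theorem~\ref{thm:real}, writes the gap as an integral of second differences along the heat semigroup. There each set $S$ is counted once for every pair inside it, and the integration kernel is chosen to cancel the multiplicity $\binom{|S|}{2}$. A third route, implicit in~\cite[Section 3.3]{CC}, combines a first-order semigroup formula with the Harris--Kleitman inequality. We know of no later proof. Our argument counts each $S$ only once, so there is no multiplicity to cancel and the semigroup is not needed.

Theorem~\ref{thm:real} has earlier continuous counterparts. Hu~\cite{Hu} proved the Gaussian analogue for convex functions. Bonnefont, Hillion and Saumard~\cite[Corollary 1.5]{BHS} treated product measures on $\R^n$ with finite second moments, for sufficiently regular $f,g$ whose corresponding second partial derivatives have equal and constant signs. They give one proof by tensorization, and another by a Hoeffding-type covariance identity and FKG inequalities.

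The ingredients used below are classical. Sorting Fourier sets by \emph{one} extreme element is the martingale decomposition of a function on the cube. It gives the covariance identity associated with the discrete Clark formula; see Privault~\cite[Proposition 11.1]{Privault}. Lemma~\ref{lem:identity} amounts to applying that identity twice, and we verify it directly by the usual computation for restrictions~\cite[Section 3.3]{ODonnell}. The counting proof rests on the fact that an increasing submodular Boolean function is a constant or a disjunction. This appears in Balcan and Harvey~\cite[Appendix C.1 of the arXiv version]{BH}, and we reprove it in dual form. What we add is the observation that these tools give the Chang--Chen inequalities at once.

Theorem~\ref{thm:boolean} was applied in~\cite{CC} to a special case of the spectral conjecture of Friedgut, Kahn, Kalai and Keller~\cite[Conjecture 5.8]{FKKK}. Chang, Liu and Liu~\cite{CLL} have since proved that conjecture in full. The upper bounds in~\cite{CC}, and the additional remainder term obtained there from reverse hypercontractivity, are separate results that we do not treat.

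\medskip\noindent\emph{Organization.} Section~\ref{sec:prelim} records the two elementary facts we need. Section~\ref{sec:count} contains the counting proof of Theorem~\ref{thm:boolean}. Section~\ref{sec:plancherel} is independent of it and proves all three statements. Section~\ref{sec:remarks} discusses equality and the relation to the semigroup proof.

\section{Preliminaries}\label{sec:prelim}

\subsection{Fourier Analysis on the Hypercube}

For a finite set $I$, the characters $\chi_S$ with $S\subseteq I$ form an orthonormal basis of the real functions on $\{0,1\}^I$ under the uniform measure. Expanding an inner product in this basis gives the following.

\begin{fact}[Plancherel's identity; see~{\cite[Section 1.4]{ODonnell}}]\label{fact:plancherel}
All $u,v:\{0,1\}^I\to\R$ satisfy $\E[uv]=\sum_{S\subseteq I}\hat u(S)\hat v(S)$.
\end{fact}

We allow $I=\emptyset$, in which case the cube is a single point and its only character is $\chi_\emptyset=1$.

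\subsection{Submodular and Supermodular Functions}

Let $i\ne j$ and $w\in\{0,1\}^{[n]\setminus\{i,j\}}$. Denote by $w^{ab}$ the extension of $w$ that has $a$ in coordinate $i$ and $b$ in coordinate $j$, and put
\[
\partial_{ij}f(w):=f(w^{00})-f(w^{01})-f(w^{10})+f(w^{11}).
\]

\begin{fact}\label{fact:square}
A supermodular function $f$ has $\partial_{ij}f\ge0$ for all $i\neq j$.
\end{fact}

\begin{proof}
This is~\eqref{eq:super} for $x=w^{01}$ and $y=w^{10}$.
\end{proof}

\section{Lower Bounds for Correlation}

\subsection{A Counting Proof of Theorem~\ref{thm:boolean}}\label{sec:count}

\begin{proof}[Proof of Theorem~\ref{thm:boolean}]
Replacing each $h\in\{f,g\}$ by $1-h(1-x_1,\dots,1-x_n)$ keeps the functions increasing and Boolean, preserves the covariance and the influences, and exchanges submodularity with supermodularity. So let $f,g$ be supermodular. We may assume that neither is identically $0$, since otherwise both sides of~\eqref{eq:boolean} vanish.

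If $f(x)=f(y)=1$, then~\eqref{eq:super} forces $f(x\wedge y)=1$. Hence $f^{-1}(1)$ has a least element, and since $f$ is increasing, $f(x)=\prod_{i\in A}x_i$ for some $A\subseteq[n]$. Thus $\E[f]=2^{-|A|}$, and $\Inf_i[f]$ equals $2^{1-|A|}$ for $i\in A$ and $0$ for $i\notin A$. Likewise $g(x)=\prod_{i\in B}x_i$ for some $B\subseteq[n]$. With $k=|A\cap B|$ we have $\E[fg]=2^{k-|A|-|B|}$, and therefore
\begin{equation}\label{eq:exact}
\Cov(f,g)-\frac14\sum_{i=1}^n\Inf_i[f]\Inf_i[g]=\frac{2^k-1-k}{2^{|A|+|B|}}.
\end{equation}
The numerator counts the subsets of $A\cap B$ with at least two elements, so it is nonnegative.
\end{proof}

\subsection{A Finite Representation and the Proof of Theorem~\ref{thm:real}}\label{sec:plancherel}

For $1\le i<j\le n$, write a point of the cube as $(z,y)$, where $z$ consists of the first $j$ coordinates and $y$ of the remaining ones. Given $f:\{0,1\}^n\to\R$, define
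\begin{equation}\label{eq:def}
f_{ij}(y):=\E_z\left[(-1)^{z_i+z_j}f(z,y)\right],\qquad y\in\{0,1\}^{[n]\setminus[j]}.
\end{equation}

\begin{lemma}[Sorting by the two smallest elements]\label{lem:identity}
All $f,g:\{0,1\}^n\to\R$ satisfy
\begin{equation}\label{eq:identity}
\Cov(f,g)-\sum_{i=1}^n\hat f(\{i\})\hat g(\{i\})=\sum_{1\le i<j\le n}\E[f_{ij}\,g_{ij}].
\end{equation}
\end{lemma}

\begin{proof}
For $T\subseteq[n]\setminus[j]$, multiplying~\eqref{eq:def} by $\chi_T(y)$ and averaging over $y$ gives $\widehat{f_{ij}}(T)=\hat f(\{i,j\}\cup T)$, and similarly for $g$. By Plancherel's identity, $\E[f_{ij}g_{ij}]$ is therefore the sum of $\hat f(S)\hat g(S)$ over the sets $S$ whose two smallest elements are $i$ and $j$. Summing over $i<j$ yields $\sum_{|S|\ge2}\hat f(S)\hat g(S)$. This equals the left-hand side of~\eqref{eq:identity}, again by Plancherel's identity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:real}]
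Negating both functions changes neither side of~\eqref{eq:real}, so let $f,g$ be supermodular. Averaging first over $z_i$ and $z_j$ in~\eqref{eq:def} shows that $f_{ij}(y)$ is an average of values of $\frac14\partial_{ij}f$. Hence $f_{ij}\ge0$ by Fact~\ref{fact:square}, and likewise $g_{ij}\ge0$. Every term on the right of~\eqref{eq:identity} is thus nonnegative.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:L1}]
An increasing function $h$ has
\[
\Inf_i^{(1)}[h]=\E[h\mid x_i=1]-\E[h\mid x_i=0]=-2\hat h(\{i\}).
\]
Substitute this into~\eqref{eq:real} for $h=f$ and $h=g$.
\end{proof}

\begin{remark}
The proof of Theorem~\ref{thm:real} handles each pair $i<j$ separately. So~\eqref{eq:real} holds as soon as, for each pair, $\partial_{ij}f$ and $\partial_{ij}g$ are both nonnegative everywhere or both nonpositive everywhere. The sign may depend on the pair, as in~\cite{BHS}.
\end{remark}

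\section{Concluding Remarks}\label{sec:remarks}

Both proofs compute the gap exactly, so they also determine the cases of equality. By~\eqref{eq:exact}, equality holds in Theorem~\ref{thm:boolean} precisely when at most one coordinate has positive influence on both functions. For Theorem~\ref{thm:real} we recover a criterion that Chang and Chen derived from reverse hypercontractivity.

\begin{cor}[Chang--Chen~{\cite[Section 5]{CC}}]
Suppose that $f,g:\{0,1\}^n\to\R$ are both supermodular or both submodular. Equality holds in~\eqref{eq:real} if and only if every pair $i<j$ has $\partial_{ij}f\equiv0$ or $\partial_{ij}g\equiv0$.
\end{cor}

\begin{proof}
Under the stated condition, every term on the right of~\eqref{eq:identity} vanishes. Suppose instead that the condition fails for some pair. Permuting the coordinates affects neither the hypothesis nor the two sides of~\eqref{eq:real}, so we may take this pair to be $(n-1,n)$. Its term in~\eqref{eq:identity} is $\frac1{16}\E[\partial_{n-1,n}f]\,\E[\partial_{n-1,n}g]$, which is positive by Fact~\ref{fact:square}. The other terms are nonnegative, so the inequality is strict.
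\end{proof}

Finally, the semigroup formula of~\cite[Lemma 3.3]{CC} is the average of~\eqref{eq:identity} over all orderings of the coordinates. In a uniformly random ordering, a given pair $\{i,j\}\subseteq S$ consists of the first two elements of $S$ with probability
\[
\binom{|S|}{2}^{-1}=2\int_0^\infty(1-e^{-t})e^{-t}\,e^{-t(|S|-2)}\,dt.
\]
Let $P_t$ be the heat semigroup, given by $P_t\chi_T=e^{-t|T|}\chi_T$. Since $\widehat{\partial_{ij}f}(T)=4\hat f(\{i,j\}\cup T)$ for $T\subseteq[n]\setminus\{i,j\}$, the term of~\eqref{eq:identity} that belongs to $\{i,j\}$ has mean
\[
\sum_{S\supseteq\{i,j\}}\binom{|S|}{2}^{-1}\hat f(S)\hat g(S)
=\frac18\int_0^\infty(1-e^{-t})e^{-t}\,\E\left[\partial_{ij}f\cdot P_t\partial_{ij}g\right]dt.
\]
This is the corresponding term in the formula of Chang and Chen. Under the hypothesis of Theorem~\ref{thm:real} the terms are already nonnegative for each fixed ordering, which is why the averaging can be omitted.

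\end{document}
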